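# A Short Proof of the Karlin–Johnson Formula for One Known and One Unknown Machine

Claude

*Autonomous unpublished manuscript*

## Introduction

We wish to maximize the expected number of successes in $n$ trials, each made on one of two machines. Machine I succeeds with an unknown probability $\rho$, which has a known a priori distribution $F$. Machine II succeeds with a known probability $\sigma$. The main theorem of Karlin and Johnson [7, Theorem 2] (see also [4]) gives the critical value $K_n(F)$ of $\sigma$ below which one should begin with I. It is the largest of a family of explicit ratios, indexed by the numbers of successes demanded before the first, second, … failure. We give a short, self-contained proof for every $n\ge1$, every $F$ on $[0,1]$ and every $\sigma\in[0,1]$.

The proof in [7] uses five lemmas on optimal play, followed by a long induction of which only the first steps are written out. That last induction has long been known to be avoidable. One reduces the problem to a stopping problem and finds the critical value as the largest ratio of expected successes to expected duration over *all* stopping rules [2, 3, 6, 8]. Our Lemma 1 and the final passage to ratios are this standard argument.

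The remaining work is to show that the special rules of [7] suffice, and this rests on staying with a winner. The proofs known to us first show, by induction on the horizon, that the optimal yield or the advantage of a machine is monotone in the a posteriori distribution. They then deduce the rule by a further argument. See Lemmas 6–8 of [7], and, for more general models, [1, 2, 3] and [9, §3].

We replace that whole step by one polynomial identity, (3) below. The proof needs no a posteriori distributions, stochastic ordering, dynamic programming equation or induction on the horizon. Two of its ingredients are old. Weighting the likelihood by $\rho-\sigma$ occurs in Burnetas and Katehakis [5], and the cutting and grafting in Lemma 3 is a form of the usual characterization of an optimal stopping rule by its index [6]. The simplification lies in Lemma 2, and in the observation that it is the only monotonicity needed.

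In §1 the yield of a strategy is expressed by a polynomial. §2 contains the identity and obtains the form of an optimal strategy from it. §3 proves the formula and notes some special cases.

## §1. The Formulation in Terms of Plans

Given $\rho$, all outcomes of the two machines are independent. A strategy may use the entire past and may randomize. Its *yield* is its expected number of successes.

The *record* of machine I is the word formed by its outcomes so far, with $1$ for success and $0$ for failure. For a word $h$ with $s$ ones and $f$ zeros, put
$$|h|=s+f,\qquad w_h=\rho^s(1-\rho)^f .$$
The prefixes of a word include the empty word and the word itself.

An *$m$-plan* is a set $A$ of words of length less than $m$ which contains every prefix of each of its members. It may be empty. To follow $A$ is to use I as long as the record belongs to $A$, and II from then on. Given $\rho$, the expected number of uses of I is then
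$$T_A=\sum_{h\in A}w_h .$$
For $h\in A$, the *branch* $A_h=\{x: hx\in A\}$ is an $(m-|h|)$-plan; for $h\notin A$ it is empty. Sorting words by their first letter, we have for nonempty $A$
$$T_A=1+\rho\,T_{A_1}+(1-\rho)\,T_{A_0}\ \ge\ 1. \tag{1}$$

For a polynomial $p$ write
$$\langle p\rangle=\int(\rho-\sigma)\,p(\rho)\,dF(\rho),$$
and call $\langle T_A\rangle$ the *gain* of $A$.

**Lemma 1.** Following an $n$-plan yields $n\sigma$ plus its gain. Any strategy yields $n\sigma$ plus an average of gains of $n$-plans. These plans are nonempty if the strategy begins with I, and they contain no word of length $n-1$ if it begins with II.

*Proof:* Let $T(\rho)$ be the expected number of uses of I, given $\rho$. Each use of I contributes $\rho$ in expectation and each use of II contributes $\sigma$. Hence the yield is
$$\int\bigl[\rho T+\sigma(n-T)\bigr]\,dF=n\sigma+\langle T\rangle .$$
Draw in advance the successive outcomes of II and any randomization. These are independent of $\rho$ and of the outcomes of I. Once they are fixed, the records after which the strategy uses I again, at once or later, form an $n$-plan $A$. The expected number of uses of I is then $T_A$, so $T$ is an average of such polynomials, with weights not depending on $\rho$. Beginning with I puts the empty word in $A$. Beginning with II leaves at most $n-1$ uses of I. ∎

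Call an $n$-plan *best* if its gain is maximal; there are only finitely many to compare. By Lemma 1, following a best plan is optimal among all strategies.

## §2. The Form of a Best Plan

Call a pair $(s,f)$ with $s+f<n$ *promising* if
$$\bigl\langle\rho^s(1-\rho)^f\,T_B\bigr\rangle>0\quad\text{for some $(n-s-f)$-plan } B. \tag{2}$$
A word is promising if its pair of counts is.

**Lemma 2.** If $(s,f)$ is promising and $s+f+1<n$, then $(s+1,f)$ is promising.

*Proof:* Let $w=\rho^s(1-\rho)^f$ and take $B$ as in (2). By (1), $T_B=1+\rho P+(1-\rho)Q$, where $P$ and $Q$ are the polynomials of $(n-s-f-1)$-plans. The constant $1$ is also the polynomial of such a plan. Now
$$\rho\bigl[1+\sigma P+(1-\sigma)Q\bigr]=\sigma\bigl[1+\rho P+(1-\rho)Q\bigr]+(\rho-\sigma)(1+Q). \tag{3}$$
Multiply by $(\rho-\sigma)w$ and integrate:
$$\langle\rho w\rangle+\sigma\langle\rho wP\rangle+(1-\sigma)\langle\rho wQ\rangle=\sigma\langle wT_B\rangle+\int(\rho-\sigma)^2\,w\,(1+Q)\,dF .$$
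Since $\langle wT_B\rangle>0$, the function $(\rho-\sigma)w$ does not vanish $F$-almost everywhere, so the right side is positive. Therefore one of $\langle\rho w\rangle$, $\langle\rho wP\rangle$, $\langle\rho wQ\rangle$ is positive. This is (2) for $(s+1,f)$. ∎

Let $k=(k_1,\dots,k_{n-1})$ be nonnegative integers, and put $t_0=0$ and $t_r=k_1+\dots+k_r$. The *staircase* $A(k)$ is the $n$-plan of all words of length less than $n$ in which, for every $r$, the $r$-th failure (if there is one) is preceded by at least $t_r$ successes. To follow it is to start with I, and to change to II permanently at the $r$-th failure if fewer than $t_r$ successes have occurred. These are the strategies (A)–(D) of [7, §3].

**Lemma 3.** Suppose some $n$-plan has positive gain. Then every best plan contains the word of $n-1$ ones, and some best plan is a staircase.

*Proof:* A best plan $A$ contains every word whose prefixes are all promising. Otherwise let $h$ be the shortest prefix of such a word lying outside $A$, and take $B$ as in (2). Adjoining the words $hx$, $x\in B$, would give an $n$-plan whose gain is larger by $\langle w_hT_B\rangle>0$.

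By hypothesis $(0,0)$ is promising, and by Lemma 2 so is $(s,0)$ for every $s<n$. This proves the first assertion.

Now let $A$ be a best plan with the fewest words. For $h\in A$, deleting $h$ and its extensions must strictly lower the gain. Thus $\langle w_hT_{A_h}\rangle>0$, and $h$ is promising. So $A$ consists exactly of the words whose prefixes are all promising.

Let $c_r$ be the least $s$ for which $(s,r)$ is promising, or $n-r$ if there is none; in particular $c_0=0$. By Lemma 2, a pair $(s,r)$ with $s+r<n$ is promising if and only if $s\ge c_r$. Hence a word of length less than $n$ lies in $A$ if and only if, for every $r$, its $r$-th failure (if any) is preceded by at least $c_r$ successes. The count of successes never falls along a word, so the condition is unchanged when $c_r$ is replaced by $t_r=\max(c_0,\dots,c_r)$. Therefore $A=A(k)$ with $k_r=t_r-t_{r-1}\ge0$. ∎

## §3. The Critical Value

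For $0\le r<n$ and $t_r\le s<n-r$, let $N_r(s)$ be the number of words of $A(k)$ with $r$ failures and $s$ successes. Put
$$I_r=\int\sum_{s=t_r}^{n-r-1}N_r(s)\,\rho^{s+1}(1-\rho)^r\,dF,\qquad I_r'=\int\sum_{s=t_r}^{n-r-1}N_r(s)\,\rho^{s}(1-\rho)^r\,dF, \tag{4}$$
empty sums being zero. As in [7], $I_r$ is the expected number of successes obtained on I while its record shows exactly $r$ failures. The quantity $I_r'$ results from replacing $dF$ by $dF/\rho$, with the factor $\rho$ cancelled before integrating.

The coefficients are
$$N_r(s)=\sum_a\binom{s-t_r+d}{d}\prod_{l=1}^{r-1}\binom{k_{l+1}+a_l-1}{a_l},\qquad d=r-a_1-\dots-a_{r-1}. \tag{5}$$
The sum runs over nonnegative integers $a_1,\dots,a_{r-1}$ with $a_1+\dots+a_l\le l$ for each $l$. We take $\binom{-1}{0}=1$, and $N_0(s)=1$.

To verify (5), describe a word by $j_1\le\dots\le j_r\le s$, where $j_i$ counts the successes before the $i$-th failure. The requirements $j_i\ge t_i$ say that none of the $j_i$ is below $t_1$, and that at most $l$ are below $t_{l+1}$ for $1\le l<r$. So we choose, with repetition, $a_l$ of them from the $k_{l+1}$ integers in $[t_l,t_{l+1})$, and the other $d$ from $[t_r,s]$. This gives (5).

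**Theorem (Karlin and Johnson).** Let $n\ge1$, let $F$ be any distribution on $[0,1]$, and put
$$K_n(F)=\max_k\ \frac{I_0+I_1+\dots+I_{n-1}}{I_0'+I_1'+\dots+I_{n-1}'}\,.$$
Then for $\sigma\in[0,1]$:

(a) If $\sigma<K_n(F)$, no optimal strategy begins with II, and following some staircase is optimal.

(b) If $\sigma=K_n(F)$, either first choice is optimal: one may use II throughout, or follow any staircase attaining the maximum.

(c) If $\sigma>K_n(F)$, no optimal strategy begins with I, and using II throughout is optimal.

*Proof:* Write $J$ and $J'$ for the numerator and denominator, and $K$ for $K_n(F)$. There are finitely many staircases, and by (4)
$$J=\int\rho\,T_{A(k)}\,dF,\qquad J'=\int T_{A(k)}\,dF\ge1 .$$
So the maximum exists, $0\le K\le1$, and the gain of $A(k)$ is $J-\sigma J'$.

(a) Some staircase has positive gain. By Lemma 3 some staircase is best, and every best plan contains a word of length $n-1$. By Lemma 1, a strategy beginning with II is not optimal.

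(b) No staircase has positive gain, so by Lemma 3 no $n$-plan has. The empty plan and the maximizing staircases have gain zero, and are therefore best.

(c) The proof of (b) shows that $\int(\rho-K)T_A\,dF\le0$ for every $n$-plan $A$. If $A$ is nonempty, then $T_A\ge1$, and
$$\langle T_A\rangle=\int(\rho-K)T_A\,dF-(\sigma-K)\int T_A\,dF<0 .$$
So the empty plan is the only best plan, and Lemma 1 completes the proof. ∎

Two remarks connect this with the printed form of the theorem.

First, [7] confines $k_r$ between $0$ and $n-r-t_{r-1}$, and ends the series when the trials are exhausted. With both endpoints allowed, as the special cases in [7] require, this gives the same staircases. Indeed, at the first $r$ with $t_r\ge n-r$, no word of $A(k)$ has $r$ failures. We may then lower $k_r$ to $n-r-t_{r-1}\ge0$ and ignore the later terms.

Second, (5) gives
$$N_1(s)=s-t_1+1,\qquad N_2(s)=k_2(s-t_2+1)+\binom{s-t_2+2}{2},$$
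which are the coefficients of $I_1$ and $I_2$ in [7], apart from a misprint in the last term of $I_2$. The general display (7) of [7] also has slips in its indices; as printed, it makes $I_r$ depend on $k_{r+1}$. Formulas (4) and (5) give the quantity which that display is stated to represent.

Finally we recover the special cases. For $n\ge2$ the maximum is attained with $k_1\ge1$. To see this, take $\sigma=K_n(F)$, let $A$ be a maximizing staircase, and put $Q=T_{A_0}$. No $n$-plan has positive gain, so
$$\langle(1-\rho)Q\rangle=(1-\sigma)\langle Q\rangle-\int(\rho-\sigma)^2Q\,dF\le0 .$$
Deleting the words that begin with a failure therefore does not lower the gain. What remains is the staircase with thresholds $\max(t_r,1)$, $r\ge1$, which is thus also maximizing.

For $n=2$ this leaves only $T_A=1+\rho$. For $n=3$ it leaves $1+\rho+\rho^2$ and $1+2\rho$. With $\mu_i=\int\rho^i\,dF$, we obtain
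$$K_2(F)=\frac{\mu_1+\mu_2}{1+\mu_1},\qquad K_3(F)=\max\left\{\frac{\mu_1+\mu_2+\mu_3}{1+\mu_1+\mu_2},\ \frac{\mu_1+2\mu_2}{1+2\mu_1}\right\},$$
in agreement with [7].
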